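\documentclass[a4paper,11pt]{article}
\usepackage{jheppub}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\s}{\mathfrak{s}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{\boldmath Current Algebras of M\"obius-Covariant Random Fields: A Sum Rule and a Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{
We determine which affine current algebras can be realized by commuting random fields with exact global conformal symmetry. The fields may be complex valued and may come from any neural architecture or limit of architectures. We assume that their moments, including those containing complex conjugates, are finite and M\"obius covariant on the sphere up to a stated order. Positivity of the ensemble then forces left- and right-moving currents to be exchanged with equal strength. The currents of a finite-dimensional Lie algebra with a nondegenerate invariant form can be realized, to fourth order or to all orders, if and only if all double brackets vanish. Free bosons are therefore the only unitary case. The remaining cases are constructed from closed hyperbolic three-manifolds and are exact at every width. In a unitary conformal field theory with discrete spectrum, suppose that a conjugation-stable space of quasi-primary fields is realized to eighth order. Then every algebra of conserved charges preserving that space acts on it through an Abelian quotient. For a Wess--Zumino--Witten model of a compact simple group, no nontrivial primary multiplet can be realized together with its conjugate, even to fourth order.
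}

\begin{document}
\maketitle

\section{Introduction}
\label{sec:introduction}

We classify the current algebras carried by commuting random fields with finite, M\"obius-covariant moments. Our starting point is Robinson's neural free boson \cite{Robinson}. There, cosine features with a logarithmic spectrum produce a complex random field $J=i\partial\phi$ whose limiting moments are the vacuum correlations of the Heisenberg algebra. Radial ordering and the Sugawara construction then give Virasoro symmetry with $c=1$. The limiting current is an ordinary random distribution with a M\"obius-invariant law. We ask whether interacting theories, in particular those with non-Abelian currents, have ensembles of the same kind.

Neural network field theory represents correlation functions by averages over network parameters \cite{HMS,Halverson,HNT}, and every probability measure on tempered distributions has such a representation \cite{FHM}. The obstructions found in \cite{FerkoMutchler,Harvey} concern finite width or finite variance. They leave open which continuum theories are described by a probability measure at all. The Wess--Zumino--Witten (WZW) action is complex \cite{Witten}, but this does not decide the question, because complex weights can generally be traded for positive measures on complexified variables \cite{Salcedo,Weingarten}. Indeed, Capuozzo, Robinson and Suzzoni obtain positive-level affine correlators at separated points as ordered limits of averages of complex neural fields \cite{CRS}. Probabilistic constructions also exist at negative level, for the noncompact coset model and for loop groups \cite{GKR,Baverez}.

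Here we show that conformal symmetry of the ensemble itself imposes a constraint that survives complexification. The constraint is a sum rule for the left and right charges $Q,\bar Q$ of products $X,Y$ of realized fields,
\begin{equation}
\kappa_L\bigl(Q(X),Q(Y)\bigr)=\kappa_R\bigl(\bar Q(X),\bar Q(Y)\bigr),
\label{eq:intro}
\end{equation}
where $\kappa_L,\kappa_R$ are the level forms. Thus the realized charges span an isotropic subspace for the 't~Hooft anomaly $\kappa_L\oplus(-\kappa_R)$. The hypothesis is that the moments of the fields and their complex conjugates are finite and M\"obius covariant on the sphere. Nothing is assumed about width, independence of neurons, or reflection positivity of the ensemble.

The sum rule has two main consequences under this hypothesis. First, the affine currents of a Lie algebra $\g$ with a nondegenerate invariant form can be realized if and only if $[\g,[\g,\g]]=0$, and fourth moments suffice for the obstruction. Among unitary chiral algebras, only free bosons can be realized. Second, in a unitary theory with discrete spectrum, a symmetry generated by conserved currents acts through an Abelian quotient on any invariant, conjugation-stable space of quasi-primaries realized to eighth order. This excludes the N\'eel vector of the $SU(2)_1$ model. The full WZW multiplets are excluded already at fourth order.

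The relation between continuous symmetry at criticality and affine algebras goes back to Affleck \cite{Affleck}. Sign problems that cannot be removed by a local change of basis are known for gapped topological phases \cite{Hastings,GSR}. For the nearest-neighbour $O(N)$ models with $N\ge3$, exponential decay at all temperatures has recently been proved \cite{OpenAI,DHY}. Our results give no decay estimate on a lattice. They concern the continuum theory, independently of any microscopic action, and allow complex observables. The method uses harmonic analysis on the Euclidean conformal group and its shadow symmetry \cite{Dobrev}. The idea of constraining conformal correlators by the unitary representation on an $L^2$ space comes from the automorphic bootstrap \cite{KMP,BMP}. To our knowledge, the sum rule and the resulting classification are new.

Section~\ref{sec:ensembles} defines the ensembles and their targets. Section~\ref{sec:sumrule} derives the sum rule, and section~\ref{sec:sectors} applies it to chiral algebras and unitary theories. The representation-theoretic estimate and the construction for nilpotent algebras are given in the appendices.

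\section{Conformal ensembles and target correlations}
\label{sec:ensembles}

\subsection{Random fields and their moments}

Let $G=PSL(2,\C)$. A field of real weights $(h,\bar h)$, with $h-\bar h\in\mathbb Z$, transforms as
\begin{equation}
g\cdot\mathcal O(z)=g'(z)^h\,\overline{g'(z)}^{\,\bar h}\,\mathcal O(gz).
\label{eq:action}
\end{equation}
We smear it with smooth test functions of the dual weights on the Riemann sphere.

A \emph{conformal ensemble of order $2m$} is a finite family of complex random distributions $\Phi_i$ with the following property. All joint moments of degree at most $2m$ of the variables $\Phi_i(f)$ and $\overline{\Phi_i(f)}$ exist, are continuous in the test functions, and are invariant under \eqref{eq:action}. The ensemble \emph{realizes} fields $\mathcal O_i$ of a target theory \emph{to order $2m$} if
\begin{equation}
\E\bigl[\Phi_{i_1}(f_1)\cdots\Phi_{i_n}(f_n)\bigr]
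=\bigl\langle\mathcal O_{i_1}(f_1)\cdots\mathcal O_{i_n}(f_n)\bigr\rangle,\qquad n\le2m,
\label{eq:realization}
\end{equation}
whenever the test functions have pairwise disjoint supports. Contact terms and moments containing $\overline{\Phi_i}$ are constrained only by covariance. In particular, the Hermitian conjugate of a target field need not be represented by the complex conjugate of its random field. If the $\Phi_i$ are real and their moments are the integrals of locally integrable target correlators, covariance is automatic.

Complete the polynomials of degree at most $m$ in $\Phi_i(f),\overline{\Phi_i(f)}$ in the inner product $\langle A,B\rangle=\E[A\overline B]$. By invariance, \eqref{eq:action} defines a unitary representation $U$ of $G$ on this separable Hilbert space. Each polynomial is a smooth vector, because $G$ acts smoothly on test functions and the moments are continuous. This construction uses only positivity of the moments. The obstructions below therefore also apply to any covariant distributional limit of the moments of a sequence of networks, whatever the order of the width and regulator limits.

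Second moments already restrict the weights. Put $u=z-w$ and $C(u)=\E[\Phi(z)\overline{\Phi(w)}]$. The holomorphic dilation and special conformal identities are
\begin{equation}
(u\partial_u+h+\bar h)C=0,\qquad
\bigl[(z+w)(u\partial_u+h+\bar h)+(h-\bar h)u\bigr]C=0 .
\end{equation}
Hence $(h-\bar h)uC=0$, and similarly $(h-\bar h)\bar uC=0$. For nonzero spin, $C$ is a multiple of $\delta^2(u)$. Since $u\partial_u\delta^2=-\delta^2$, we obtain
\begin{equation}
h\ne\bar h\ \text{ and }\ h+\bar h\ne1\quad\Longrightarrow\quad\Phi=0 .
\label{eq:weights}
\end{equation}
A nonzero chiral field of positive weight must therefore be a current. The stress tensor can be obtained from an ensemble by point splitting, but it cannot be one of its random fields.

\subsection{Currents and weight-one exchange}
\label{sec:targets}

A \emph{target} is a family of fields whose correlations at distinct points are smooth, permutation symmetric and M\"obius covariant. It includes currents $J^a$, $a\in\g_L$, of weights $(1,0)$, and $\bar J^b$, $b\in\g_R$, of weights $(0,1)$. Here $\g_L,\g_R$ are finite-dimensional complex Lie algebras, possibly zero, with nondegenerate invariant symmetric forms $\kappa_L,\kappa_R$. The currents need not be among the realized fields. A \emph{word} is a product of fields at distinct finite points. We use two properties of a target.

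The first is the current Ward identity. The function $\langle J^a(w)X\rangle$ is holomorphic in $w$ away from the points of the word $X$, and
\begin{equation}
\langle J^a(z_1)J^u(z_2)J^v(z_3)\rangle=\frac{\kappa_L(a,[u,v])}{z_{12}z_{13}z_{23}},\qquad
\langle\bar J^bJ^uJ^v\rangle=0 .
\label{eq:threepoint}
\end{equation}
The same statements hold with the chiralities exchanged.

The second identifies the leading exchange of spin $\pm1$. Let $d_q(z)=qz$ and define
\begin{equation}
Z_t^\pm=e^t\int_0^{2\pi}\frac{d\theta}{2\pi}\,e^{\mp i\theta}\,d_{e^{-t+i\theta}} .
\label{eq:zoom}
\end{equation}
This acts on words through \eqref{eq:action}, and on vectors through any representation of $G$. If no point of $Y$ is at the origin, we require
\begin{equation}
\begin{aligned}
\lim_{t\to\infty}\langle(Z_t^+X)\,Y\rangle&=\sum_a\langle XJ^a(\infty)\rangle\langle J^a(0)Y\rangle,\\
\lim_{t\to\infty}\langle(Z_t^-X)\,Y\rangle&=\sum_b\langle X\bar J^b(\infty)\rangle\langle\bar J^b(0)Y\rangle,
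\end{aligned}
\label{eq:exchange}
\end{equation}
locally uniformly in the insertion points. The sums run over orthonormal bases, and $J(\infty)=\lim_{w\to\infty}w^2J(w)$.

Two classes of targets have these properties. The first is the affine current algebra of $(\g,\kappa)$, with $\g_L=\g$ and $\g_R=0$. Its correlations are defined by
\begin{equation}
\Bigl\langle J^a(w)\prod_jJ^{b_j}(z_j)\Bigr\rangle
=\sum_j\Bigl\langle\Bigl[\frac{\kappa(a,b_j)}{(w-z_j)^2}+\frac{J^{[a,b_j]}(z_j)}{w-z_j}\Bigr]\prod_{i\ne j}J^{b_i}(z_i)\Bigr\rangle .
\label{eq:recursion}
\end{equation}
They are the rational correlation functions of a vertex algebra with weight-one space $\g$ \cite{FZ}. For small $q$, $\langle(d_q\cdot X)Y\rangle$ is a convergent power series in $q$. Its linear coefficient is the first sum in \eqref{eq:exchange}, and it has no term of spin $-1$.

The second class consists of unitary bosonic conformal field theories with a unique vacuum and a discrete spectrum of finite multiplicities. We call these \emph{compact unitary theories} and take $\g_L,\g_R$ to be their full spaces of currents. Radial quantization expands $\langle(d_q\cdot X)Y\rangle$ as an absolutely convergent sum over states, weighted by $q^h\bar q^{\bar h}$ with $h,\bar h\ge0$ \cite{DMS,PRER}. The angular integral in $Z_t^+$ selects $h=\bar h+1$ and leaves the factor $e^{-2\bar ht}$. Only the states of weights $(1,0)$ survive in the limit, which gives \eqref{eq:exchange}.

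\section{From positivity to a left--right sum rule}
\label{sec:sumrule}

\subsection{A bound on the parity-odd exchange}

Let $R\subset G$ be the group of rotations of the sphere about the axis through $\pm1$. In the coordinate
\begin{equation}
\xi=\frac{z-1}{z+1}
\end{equation}
it acts by $\xi\mapsto e^{i\alpha}\xi$. The right half-plane is $|\xi|<1$, and the points $z=0,\infty$ lie on $|\xi|=1$. For a smooth vector $A$, let $\|A\|_k^2$ be the sum of the squared norms of its derivatives of order at most $k$ along a fixed basis of the Lie algebra of $G$.

\begin{proposition}
\label{prop:bound}
There is an absolute constant $C$ with the following property. For every continuous unitary representation of $G$ on a separable Hilbert space, all smooth vectors $A,B$ fixed by $R$, and all $T\ge1$,
\begin{equation}
\left|\int_1^T\frac{dt}{t}\,\bigl\langle(Z_t^+-Z_t^-)A,B\bigr\rangle\right|\le C\,\|A\|_5\,\|B\|_5 .
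\label{eq:bound}
\end{equation}
\end{proposition}

The proof is in appendix~\ref{app:estimates}. Its mechanism is as follows. Only the principal series of spin one and dimension $1+i\nu$ contributes at large $t$. In that representation the spin $+1$ coefficient oscillates as $e^{-i\nu t}$, and the spin $-1$ coefficient, which is its shadow, oscillates as $e^{i\nu t}$. The two agree at $\nu=0$, so their difference is essentially $\sin\nu t$. A nonzero constant difference would require a spectral density proportional to $1/\nu$. The spectral measure of two square-integrable observables has finite total variation, which rules this out.

\subsection{Charges of realized words}

For a word $X$ with points $z_i$ off the imaginary axis, define $Q(X)\in\g_L$ and $\bar Q(X)\in\g_R$ by
\begin{equation}
\begin{aligned}
\kappa_L(a,Q(X))&=\sum_{\operatorname{Re}z_i>0}\operatorname*{Res}_{w=z_i}\langle J^a(w)X\rangle,\\
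\kappa_R(b,\bar Q(X))&=\sum_{\operatorname{Re}z_i>0}\operatorname*{Res}_{\bar w=\bar z_i}\langle\bar J^b(\bar w)X\rangle .
\end{aligned}
\label{eq:charges}
\end{equation}
These are the charges carried by the part of $X$ in the right half-plane.

\begin{theorem}
\label{thm:sumrule}
Suppose that a conformal ensemble realizes some fields of a target to order $2m$. Let $X,Y$ be words of at most $m$ realized fields each, with no point on the imaginary axis. Then
\begin{equation}
\kappa_L\bigl(Q(X),Q(Y)\bigr)=\kappa_R\bigl(\bar Q(X),\bar Q(Y)\bigr).
\label{eq:sumrule}
\end{equation}
\end{theorem}

\begin{proof}
Smear each field of $X$ over a small disk about its position, with the disks disjoint and away from the imaginary axis. Do the same for $Y$. Call the results $X_f,Y_f$ and average them over $R$:
\begin{equation}
A=\int_Rdr\;r\cdot X_f,\qquad B=\int_Rdr\;r\cdot Y_f .
\end{equation}
In the ensemble, $A$ and $\overline B$ are smooth $R$-invariant vectors. All test functions in these averages are supported in a fixed compact set that avoids the circle $|\xi|=1$, and hence avoids $0$ and $\infty$. For small $q$, the supports in $d_q\cdot A$ are therefore disjoint from those in $B$. By \eqref{eq:realization}, $\E[(d_q\cdot A)B]$ equals the corresponding target correlation, and \eqref{eq:exchange} applies to it.

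The one-form $\langle J^a(w)X_f\rangle\,dw$ is holomorphic on an annulus around $|\xi|=1$. Averaging over $R$ keeps only the term $d\xi/\xi$ of its Laurent series. The coefficient is the sum of the residues in $|\xi|<1$, so on this annulus
\begin{equation}
\langle J^a(w)A\rangle\,dw=\kappa_L(a,Q(X_f))\,\frac{2\,dw}{w^2-1}.
\end{equation}
It follows that $\langle AJ^a(\infty)\rangle=2\kappa_L(a,Q(X_f))$ and $\langle J^a(0)B\rangle=-2\kappa_L(a,Q(Y_f))$. The antiholomorphic calculation is identical. Thus the continuous function $D(t)=\langle(Z_t^+-Z_t^-)A,\overline B\rangle$ has the limit
\begin{equation}
D_\infty=-4\Bigl[\kappa_L\bigl(Q(X_f),Q(Y_f)\bigr)-\kappa_R\bigl(\bar Q(X_f),\bar Q(Y_f)\bigr)\Bigr].
\end{equation}
Consequently $\int_1^TD(t)\,dt/t=D_\infty\log T+o(\log T)$, and \eqref{eq:bound} forces $D_\infty=0$. Shrinking the test functions to points gives \eqref{eq:sumrule}.
\end{proof}

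The sum rule extends to currents that occur in operator products of realized fields. Let $\Xi$ be a word and define $u(\Xi)\in\g_L$ by
\begin{equation}
\kappa_L(a,u(\Xi))=\langle\Xi\,J^a(\infty)\rangle .
\label{eq:replacement}
\end{equation}
By \eqref{eq:exchange} and translation invariance, the translate of $Z_t^+\Xi$ to a point $x$ converges inside correlations to $J^{u(\Xi)}(x)$. This translate is a weighted average of words located near $x$. The charges are linear in the word and are contour integrals along curves that stay away from $x$, so they converge too. Hence \eqref{eq:sumrule} still holds when a letter of $X$ or $Y$ is $J^{u(\Xi)}$, provided we count it as all the letters of $\Xi$. This replacement can be repeated, and $Z_t^-$ gives its antiholomorphic version.

\section{Chiral algebras and non-Abelian sectors}
\label{sec:sectors}

\subsection{Classification of chiral ensembles}

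\begin{theorem}
\label{thm:chiral}
Let $\g$ be a finite-dimensional complex Lie algebra with a nondegenerate invariant symmetric form $\kappa$. The following are equivalent.
\begin{enumerate}
\item[(i)] A conformal ensemble realizes the affine currents of $(\g,\kappa)$ to order four.
\item[(ii)] A conformal ensemble with M\"obius-invariant law realizes them to all orders.
\item[(iii)] $[\g,[\g,\g]]=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i). Equation~\eqref{eq:threepoint} gives
\begin{equation}
Q\bigl(J^u(1)J^v(-1)\bigr)=\tfrac14[u,v],\qquad \bar Q\bigl(J^u(1)J^v(-1)\bigr)=0 .
\label{eq:currentcharges}
\end{equation}
The sum rule becomes
\begin{equation}
0=\kappa([u,v],[u',v'])=\kappa([[u,v],u'],v'),
\label{eq:isotropic}
\end{equation}
and nondegeneracy gives (iii). Appendix~\ref{app:neurons} constructs the ensemble in (ii) from (iii).
\end{proof}

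The conclusion (iii) also follows if only a generating subspace of $\g$ is realized, to all orders. Indeed, $u(J^a(1)J^b(0))=[a,b]$, so repeated replacement extends \eqref{eq:isotropic} to all of $\g$.

This covers general chiral algebras as well. Suppose that finitely many quasi-primary generators of positive integer weight are realized to all orders, and that the algebra has a unique vacuum and no null fields. By \eqref{eq:weights} every generator has weight one. The algebra is therefore affine, and its Lie algebra satisfies (iii). In a unitary theory $\g$ is reductive, so (iii) makes it Abelian. These are the free-boson algebras, realized by independent copies of the ensemble of \cite{Robinson}. Every simple $\g$ is excluded, at every nonzero complex level.

Non-Abelian solutions of (iii) exist. An example has basis $e_i,e^i$, $i=1,2,3$, with nonzero brackets and pairings
\begin{equation}
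[e_i,e_j]=\epsilon_{ijk}e^k,\qquad \kappa(e_i,e^j)=\delta_i^j .
\end{equation}
The Killing form of a nilpotent algebra vanishes, so the Sugawara construction gives $c=\dim\g$ \cite{FS}. These examples have an exact finite-width interpretation. Add $N$ independent copies of the ensemble in (ii) and divide by $\sqrt N$. The cumulant of order $r$ is multiplied by $N^{1-r/2}$. The result realizes the affine algebra with the same form $\kappa$ and bracket $N^{-1/2}[\cdot,\cdot]$. The whole finite-width correction to the chiral correlators is thus a local term in the current operator product.

\subsection{Symmetries of unitary theories}

We now take a compact unitary theory and recall its standard structure \cite{DMS}. The current zero modes define an action $\rho$ of $\g_L\oplus\g_R$ on the quasi-primaries of each weight. This action preserves the bilinear form $(\mathcal O,\mathcal O')$ given by the two-point coefficient. The antilinear PCT conjugation $\mathcal O\mapsto\mathcal O^*$ preserves the weights and satisfies
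\begin{equation}
(\rho(a)\mathcal O)^*=\rho(a^*)\mathcal O^*,\qquad (\mathcal O^*,\mathcal O'^*)=\overline{(\mathcal O,\mathcal O')} .
\end{equation}
At each weight the Hermitian form $(\mathcal O^*,\mathcal O')$ is definite. On currents, $*$ preserves the bracket and the two-point form is $\kappa_L$ or $\kappa_R$.

Let $V$ be the span of finitely many quasi-primaries, and suppose $V^*=V$. For $\mathcal O,\mathcal O'\in V$ of equal weights, define $\mu=(\mu_L,\mu_R)\in\g_L\oplus\g_R$ by
\begin{equation}
\kappa_L\bigl(a,\mu_L(\mathcal O,\mathcal O')\bigr)=(\rho(a)\mathcal O,\mathcal O'),\qquad
\kappa_R\bigl(b,\mu_R(\mathcal O,\mathcal O')\bigr)=(\rho(b)\mathcal O,\mathcal O').
\end{equation}
Invariance of the forms shows that, for $S\in\g_L\oplus\g_R$ preserving $V$,
\begin{equation}
[S,\mu(\mathcal O,\mathcal O')]=\mu(\rho(S)\mathcal O,\mathcal O')+\mu(\mathcal O,\rho(S)\mathcal O').
\label{eq:equivariance}
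\end{equation}
The Ward identity reads
\begin{equation}
\langle J^a(w)\mathcal O(x)\mathcal O'(y)\rangle
=\frac{x-y}{(w-x)(w-y)}\,\frac{\kappa_L(a,\mu_L(\mathcal O,\mathcal O'))}{(x-y)^{2h}(\bar x-\bar y)^{2\bar h}},
\label{eq:ward}
\end{equation}
with the analogous formula for $\bar J$. Let $\h_L$ and $\h_R$ be the spans of the values of $\mu_L$ and $\mu_R$.

\begin{theorem}
\label{thm:unitary}
Let $V=V^*$ be a finite-dimensional span of quasi-primaries in a compact unitary theory.
\begin{enumerate}
\item[(a)] If $V$ is realized to order four, the span of the values of $\mu$ is isotropic for $\kappa_L\oplus(-\kappa_R)$.
\item[(b)] If $V$ is realized to order eight, then $\h_L$ and $\h_R$ are Abelian. Moreover, for every subalgebra $\s\subset\g_L\oplus\g_R$ preserving $V$, the derived algebra $[\s,\s]$ acts trivially on $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:ward}, the word $\mathcal O(1)\mathcal O'(-1)$ has charges $(Q,\bar Q)=2^{-2h-2\bar h}\mu(\mathcal O,\mathcal O')$. Theorem~\ref{thm:sumrule} gives (a).

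For (b), the orthogonal complement of $\h_L$ is
\begin{equation}
\h_L^\perp=\{a\in\g_L:(\rho(a)V,V)=0\}.
\end{equation}
It is stable under $*$, and hence so is $\h_L$. Definiteness makes $\kappa_L$ nondegenerate on $\h_L$.

By \eqref{eq:ward}, the word $\Xi=\mathcal O(1)\mathcal O'(0)$ has $u(\Xi)=\mu_L(\mathcal O,\mathcal O')$. Each current in a spanning set of $\h_L$ therefore counts as two letters. At order eight we may apply the sum rule to $J^u(1)J^v(-1)$ and $J^{u'}(1)J^{v'}(-1)$. Equation~\eqref{eq:currentcharges} and linearity give
\begin{equation}
\kappa_L([u,v],[u',v'])=0,\qquad u,v,u',v'\in\h_L .
\end{equation}
Taking $u'=u^*$ and $v'=v^*$ gives $[u,v]=0$. The same argument applies to $\h_R$.

Now write $S\in\s$ as $S_L+S_R$, and let $u,v\in\h_L$. By \eqref{eq:equivariance}, $[S_L,u]\in\h_L$. Since
\begin{equation}
\kappa_L([S_L,u],v)=\kappa_L(S_L,[u,v])=0,
\end{equation}
nondegeneracy on $\h_L$ gives $[S_L,u]=0$. For $S,S'\in\s$ we then have
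\begin{equation}
\kappa_L([S_L,S_L'],u)=\kappa_L(S_L,[S_L',u])=0,
\end{equation}
so $[S_L,S_L']\in\h_L^\perp$. Adding the corresponding right-moving statement gives $(\rho([S,S'])V,V)=0$. The operator $\rho([S,S'])$ preserves $V$, and the two-point form is nondegenerate on $V=V^*$. Hence $\rho([S,S'])$ vanishes on $V$.
\end{proof}

\subsection{WZW and toroidal theories}

Consider the diagonal WZW model of a compact simple group at any positive integer level. Let $V$ be spanned by a nontrivial primary multiplet and its conjugate. Both $\g_L$ and $\g_R$ preserve $V$, and $\g_L$ acts nontrivially, so some value of $\mu_L$ is nonzero. By \eqref{eq:equivariance}, the span of the values of $\mu$ is an ideal of $\g_L\oplus\g_R$. It has nonzero projection to the simple algebra $\g_L$, so it contains $\g_L$ and is not isotropic. Theorem~\ref{thm:unitary}(a) shows that $V$ cannot be realized to order four.

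Part (b) also excludes subspaces that carry only a non-anomalous symmetry. The fundamental field of $SU(2)_1$ splits under the diagonal $SU(2)$ into a singlet and a triplet. The triplet is the N\'eel vector of the critical Heisenberg chain \cite{AffleckHaldane}. The diagonal symmetry has no anomaly, but it is non-Abelian, so the triplet cannot be realized to order eight.

For Abelian currents, part (a) can be sharp. In a toroidal theory, take finitely many vertex operators $V_p$, with charges $p=(p_L,p_R)$ closed under $p\mapsto-p$ and dimensions $\frac12(p_L^2+p_R^2)<1$. Part (a) requires
\begin{equation}
p_L\cdot p_L'=p_R\cdot p_R'\qquad\text{for all pairs }p,p'.
\label{eq:narain}
\end{equation}
Conversely, under \eqref{eq:narain} the vertex cocycle is symmetric on the lattice generated by these charges, so it can be removed by constant phases. The neutral correlations are then $\prod_{i<j}|z_{ij}|^{2p_{L,i}\cdot p_{L,j}}$. They are the moments of the imaginary chaos fields $\chi(p):\!e^{ip_L\cdot\phi}\!:$, where $\phi$ is a vector of free bosons and $\chi$ is a uniform random character of the lattice. These fields have moments of all orders when $p_L^2<1$ \cite{JSW}, and complex conjugation sends $p$ to $-p$. They therefore form a conformal ensemble, and \eqref{eq:narain} is necessary and sufficient in this class.

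\section{Discussion and outlook}
\label{sec:discussion}

A conformal ensemble carries a unitary representation of the Euclidean conformal group. Currents lie on the principal series of that group, where opposite chiralities are shadows of each other. Their exchange coefficients must then agree, and a non-Abelian unitary current algebra cannot meet this condition. Within the class of conformal ensembles, the free boson of \cite{Robinson} and its tensor powers exhaust the unitary chiral algebras.

The theorems are consistent with the regulated WZW constructions of \cite{CRS}, which concern correlations at separated points. They show that the smeared moments of those currents and their complex conjugates cannot also converge, through fourth order, to covariant distributions on the sphere with the affine correlators as their holomorphic part. The same holds for any other architecture.

Exact symmetry with approximate correlations has a quantitative cost. Suppose that a conformal ensemble satisfies $|D(t)-D_\infty|\le\frac12|D_\infty|$ for $1\le t_0\le t\le T$, where $D_\infty\ne0$ is the target value in the proof of theorem~\ref{thm:sumrule}. Then \eqref{eq:bound} gives
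\begin{equation}
\|A\|_5\,\|B\|_5\ge\frac{|D_\infty|}{4C}\log\frac{T}{t_0}.
\end{equation}
These norms must diverge as the range of matched scales grows.

The hypothesis that currents generate the symmetry cannot be dropped. Three noncompact free bosons have an $SO(3)$ symmetry acting on the realized fields $\partial\phi^i$, but no corresponding current among their local conformal fields. We have not treated fields with infinite fourth moments, or Grassmann parameter functionals, which are not positive. We also do not know whether semisimple currents have an ensemble with finite moments that is covariant only under translations, rotations and dilations.

\appendix

\section{Matrix-coefficient estimates}
\label{app:estimates}

We prove proposition~\ref{prop:bound}. Throughout, $C$ denotes absolute constants.

\subsection{Irreducible representations}

By the Gelfand--Naimark classification \cite[Thm.~16.2]{Knapp}, the irreducible unitary representations of $G$ are the trivial representation, the complementary series, and the principal series $\pi_{s,\nu}$ with integer $s\ge0$ and $\nu\in\mathbb R$. The last acts on $L^2(\C)$ by
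\begin{equation}
(\pi_{s,\nu}(g^{-1})f)(z)=|g'(z)|^{1+i\nu}\Bigl(\frac{g'(z)}{|g'(z)|}\Bigr)^{s}f(gz).
\label{eq:principal}
\end{equation}
The complementary series act on scalar densities, with an inner product whose kernel is a power of $|z-w|$.

Any separable unitary representation is a direct integral of irreducible ones. A smooth vector has smooth components almost everywhere, and $\|A\|_5^2$ is the integral of the corresponding quantities for its components \cite{Penney}. If $A$ is fixed by $R$, so is almost every component. By the Cauchy--Schwarz inequality, it is enough to prove \eqref{eq:bound} in irreducible representations with a uniform constant. We write $f,\tilde f$ for the two vectors and set
\begin{equation}
D(t)=\langle(Z_t^+-Z_t^-)f,\tilde f\rangle .
\end{equation}

In the trivial representation $D=0$. In the complementary series and in $\pi_{0,\nu}$, the map $f(z)\mapsto f(\bar z)$ is unitary and conjugates $d_q$ to $d_{\bar q}$. It fixes every $R$-invariant vector, because such a vector is radial in $\xi$. The matrix coefficient of $d_q$ is then even in $\theta$, and again $D=0$. It remains to treat $s\ge1$.

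\subsection{Angular decomposition}

Let $K=PSU(2)$ and $F(k)=(\pi_{s,\nu}(k^{-1})f)(0)$. The group $K$ acts on $F$ by translation, independently of $\nu$. With $k_z(u)=(u+z)/(1-\bar zu)$,
\begin{equation}
f(z)=(1+|z|^2)^{-1-i\nu}F(k_z),\qquad \|f\|^2=\pi\int_K|F|^2dk .
\label{eq:compact}
\end{equation}
Sobolev embedding on the three-dimensional group $K$ gives
\begin{equation}
M:=\|F\|_{C^1(K)}\le C\|f\|_3,
\end{equation}
uniformly in $s$ and $\nu$. Define $\tilde M$ in the same way from $\tilde f$.

Write $f(re^{i\varphi})=\sum_nf_n(r)e^{in\varphi}$. The prefactor in \eqref{eq:compact} is radial, and $|F(k_z)-F(k_0)|\le CM\min(|z|,1)$. Therefore
\begin{equation}
\begin{aligned}
|f_n(r)|&\le CM\min(r,r^{-1}),\qquad n\ne0,\\
|f_0(r)-f(0)|&\le C(1+|\nu|)M\min(r,1).
\end{aligned}
\label{eq:modebounds}
\end{equation}

The inversion $z\mapsto1/z$ sends $\xi$ to $-\xi$, so it belongs to $R$ and fixes $f$. Using this invariance in \eqref{eq:principal}, with $q=e^{-t+i\theta}$ and $z=re^{i\varphi}$, gives
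\begin{equation}
\langle\pi_{s,\nu}(d_q)f,\tilde f\rangle
=(-1)^se^{-(1+i\nu)t}e^{is\theta}\int r^{-2-2i\nu}e^{-2is\varphi}f(q/z)\,\overline{\tilde f(z)}\,d^2z .
\end{equation}
The $\theta$ integral in $Z_t^\pm$ selects the mode $\pm1-s$ of $f$. The $\varphi$ integral then selects the mode $\mp1-s$ of $\tilde f$. Thus
\begin{equation}
\langle Z_t^\pm f,\tilde f\rangle
=2\pi(-1)^se^{-i\nu t}\int_0^\infty\frac{dr}{r}\,r^{-2i\nu}f_{\pm1-s}(e^{-t}/r)\,\overline{\tilde f_{\mp1-s}(r)} .
\label{eq:modeformula}
\end{equation}
For $s\ge2$ all the indices are nonzero. The first bound in \eqref{eq:modebounds} gives $|D(t)|\le CM\tilde M(1+t)e^{-t}$, which proves \eqref{eq:bound} in this case.

\subsection{The spin-one series}

For $s=1$, one factor in \eqref{eq:modeformula} is a zero mode. Define
\begin{equation}
I(f)=\int_0^\infty\frac{dr}{r}\,r^{2i\nu}f_{-2}(r).
\end{equation}
In $Z_t^+$, replace $f_0$ by $f(0)$. In $Z_t^-$, substitute $r\mapsto e^{-t}/r$ and replace $\tilde f_0$ by $\tilde f(0)$. By \eqref{eq:modebounds},
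\begin{equation}
\begin{gathered}
D(t)=-2\pi\Bigl[e^{-i\nu t}f(0)\overline{I(\tilde f)}-e^{i\nu t}I(f)\overline{\tilde f(0)}\Bigr]+\mathcal E(t),\\
|\mathcal E(t)|\le C(1+|\nu|)M\tilde M(1+t)e^{-t}.
\end{gathered}
\label{eq:asymptotic}
\end{equation}

We next show that
\begin{equation}
\bigl|I(f)+\tfrac12f(0)\bigr|\le C|\nu|M .
\label{eq:shadow}
\end{equation}
Put $f^\circ(z)=(1+|z|^2)^{-1}F(k_z)$, so that $f^\circ(0)=f(0)$. This is a smooth $R$-invariant vector of $\pi_{1,0}$, that is, a smooth $R$-invariant $(1,0)$-form on the sphere. Every such form equals $\partial\psi$ for a smooth function $\psi$, by the vanishing of the Dolbeault cohomology of the sphere. Averaging makes $\psi$ invariant under $R$. In particular $\psi$ is constant on the imaginary axis, so
\begin{equation}
\bar\partial\psi(0)=\partial\psi(0)=f(0).
\end{equation}
In angular modes, $f^\circ_{-2}=\frac r2(\psi_{-1}/r)'$. The ratio $\psi_{-1}/r$ tends to $\bar\partial\psi(0)$ at the origin and to zero at infinity. Hence
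\begin{equation}
\int_0^\infty\frac{dr}{r}\,f^\circ_{-2}(r)=-\tfrac12f(0).
\end{equation}
The integrand of $I(f)$ differs from this one by the factor $(r^2/(1+r^2))^{i\nu}$. The distance of that factor from one is at most $|\nu|\log(1+r^{-2})$. Integrating against the first bound in \eqref{eq:modebounds} proves \eqref{eq:shadow}.

Inserting \eqref{eq:shadow} in \eqref{eq:asymptotic} gives
\begin{equation}
D(t)=-2\pi i\,f(0)\overline{\tilde f(0)}\,\sin\nu t+c_+e^{i\nu t}+c_-e^{-i\nu t}+\mathcal E(t),\qquad |c_\pm|\le C|\nu|M\tilde M .
\end{equation}
The elementary bounds
\begin{equation}
\left|\int_1^T\frac{\sin\nu t}{t}\,dt\right|\le4,\qquad
|\nu|\left|\int_1^T\frac{e^{\pm i\nu t}}{t}\,dt\right|\le2
\end{equation}
hold for all $\nu$ and $T\ge1$. They imply $|\int_1^TD(t)\,dt/t|\le C(1+|\nu|)M\tilde M$. Finally, the holomorphic quadratic Casimir acts on $\pi_{1,\nu}$ by $h(h-1)$ with $h=1+i\nu/2$. This has modulus at least $|\nu|/2$, so $(1+|\nu|)\|f\|_3\le C\|f\|_5$. This completes the proof of \eqref{eq:bound}.

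\section{Neurons for two-step nilpotent algebras}
\label{app:neurons}

We prove that (iii) implies (ii) in theorem~\ref{thm:chiral}. By \eqref{eq:recursion}, the connected current correlations of orders two and three are
\begin{equation}
\frac{\kappa(u,v)}{z_{12}^2},\qquad \frac{\kappa(u,[v,w])}{z_{12}z_{13}z_{23}} .
\label{eq:cumulants}
\end{equation}
For $n\ge3$, the connected correlation of order $n$ is obtained from those of order $n-1$ by the bracket term in \eqref{eq:recursion}. At order four every coefficient contains a double bracket. Under (iii), all connected correlations beyond \eqref{eq:cumulants} therefore vanish. We construct a covariant ensemble with exactly these cumulants.

\subsection{Currents from harmonic one-forms}

Averages over $\Gamma\backslash G$ are the correlators of the automorphic bootstrap \cite{KMP,BMP}. The boundary distributions used below are the cohomology fractals of \cite{BGSS}. We need their two- and three-point functions.

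Every closed orientable three-manifold is the target of a degree-one map from a closed hyperbolic three-manifold \cite{BW}. Apply this to the three-torus and pull back its three coordinate classes. Taking harmonic representatives gives a closed manifold $\mathcal M=\Gamma\backslash\mathbb H^3$ and real harmonic one-forms with
\begin{equation}
\int_{\mathcal M}\omega_1\wedge\omega_2\wedge\omega_3\ne0 .
\label{eq:cup}
\end{equation}
On $\mathbb H^3$ write $\omega_i=du_i$, where $u_i$ is harmonic with bounded gradient. The Poisson transform is a $G$-equivariant bijection from distributions on the sphere to harmonic functions of at most exponential growth \cite{OS}. Let $\phi_i$ be the boundary distribution of $u_i$. Elements of $\Gamma$ change $\phi_i$ by constants, so $\partial\phi_i$ is $\Gamma$-invariant. Draw $g$ from the Haar probability measure on $\Gamma\backslash G$ and set
\begin{equation}
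X_i=g^*\partial\phi_i .
\end{equation}
These are random fields of weights $(1,0)$ with a M\"obius-invariant joint law. Since $\Gamma\backslash G$ is compact, $|X_i(f)|$ is bounded by a fixed $C^k$ norm of $f$.

The three components of $g^*\omega_i$ at a base point of $\mathbb H^3$ are the pairings of $g^*\phi_i$ with the first derivatives of the Poisson kernel. These derivatives are smooth two-forms of integral zero, hence of the form $\partial\alpha_n$ with $\alpha_n$ a smooth $(0,1)$-form. Up to a common sign, the components are therefore $X_i(\alpha_n)$, $n=1,2,3$. It follows that
\begin{equation}
\sum_n\E[X_1(\alpha_n)^2]=\frac{\int_{\mathcal M}|\omega_1|^2}{\operatorname{vol}\mathcal M}\ne0,\qquad
\E\det\bigl(X_i(\alpha_n)\bigr)=\pm\frac{\int_{\mathcal M}\omega_1\wedge\omega_2\wedge\omega_3}{\operatorname{vol}\mathcal M}\ne0 .
\label{eq:nonzero}
\end{equation}
Thus $\E[X_1X_1]$ and $\E[X_1X_2X_3]$ are nonzero distributions.

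They cannot be pure contact terms. To see this, let $W$ be an invariant distribution in two or three variables, of weights $(1,0)$ in each, that vanishes at distinct points. It satisfies $\sum_i\bar z_i^k\bar\partial_iW=0$ for $k=0,1,2$. Near a point where only $z_1$ and $z_2$ coincide, these equations give $\bar u\bar\partial_uW=0$, with $u=z_{12}$. The operator $\bar u\bar\partial_u$ multiplies $\partial^a\bar\partial^b\delta^2(u)$ by $-(b+1)$, so $W$ vanishes there. In three variables $W$ is then supported on the total diagonal. It is annihilated by $\bar z_{13}\bar\partial_1+\bar z_{23}\bar\partial_2$, whose eigenvalues on derivatives of the delta function are at most $-2$. Hence $W=0$.

Since $G$ is transitive on distinct pairs and triples, at distinct points we obtain
\begin{equation}
\E[X_1(z_1)X_1(z_2)]=\frac{c_2}{z_{12}^2},\qquad
\E[X_i(z_1)X_j(z_2)X_k(z_3)]=\frac{c_3\,\epsilon_{ijk}}{z_{12}z_{13}z_{23}},
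\label{eq:neuronmoments}
\end{equation}
with $c_2,c_3\ne0$. The coefficient in the second formula is antisymmetric because the fields commute and the denominator is antisymmetric.

\subsection{Selecting the cumulants}

We remove the unwanted moments with random phases, in the spirit of positive representations of complex weights \cite{Salcedo,Weingarten}. For $r=2,3$, let $\zeta_r=e^{i\vartheta}$ be independent of $g$, with density $(1+\cos r\vartheta)/2\pi$. Then
\begin{equation}
\E[\zeta_r^{\,n}]=\tfrac12\delta_{nr},\qquad n\ge1 .
\label{eq:phases}
\end{equation}
Write $\kappa$ as a finite sum of terms $\ell\otimes\ell$, with $\ell\in\g^*$. Write the alternating form $\kappa(u,[v,w])$ as a finite sum of terms $\ell_1\wedge\ell_2\wedge\ell_3$, each evaluated as a determinant. To these two kinds of term assign the neurons
\begin{equation}
Y^u=\Bigl(\frac2{c_2}\Bigr)^{1/2}\zeta_2\,\ell(u)X_1,\qquad
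Y^u=\Bigl(\frac2{c_3}\Bigr)^{1/3}\zeta_3\sum_{i=1}^3\ell_i(u)X_i,
\end{equation}
with any choice of the complex roots.

For each term, independently, add a Poisson number of independent copies of its neuron, with mean one. Let $J^u$ be the total. It is almost surely a finite sum, has a M\"obius-invariant law, and has continuous moments of every order. The joint cumulants of a compound Poisson sum of mean count one are the joint moments of a single summand. By \eqref{eq:phases}, the first kind of neuron contributes only to the second cumulant of the fields $J^u$, and the second kind only to the third. By \eqref{eq:neuronmoments}, these cumulants are exactly \eqref{eq:cumulants} at distinct points. The ensemble therefore realizes the affine currents of $(\g,\kappa)$ to all orders.

\begin{thebibliography}{99}

\bibitem{Robinson} B.~Robinson, \emph{Virasoro symmetry in neural network field theories}, arXiv:2512.24420.

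\bibitem{HMS} J.~Halverson, A.~Maiti and K.~Stoner, \emph{Neural networks and quantum field theory}, arXiv:2008.08601.

\bibitem{Halverson} J.~Halverson, \emph{Building quantum field theories out of neurons}, arXiv:2112.04527.

\bibitem{HNT} J.~Halverson, J.~Naskar and J.~Tian, \emph{Conformal fields from neural networks}, arXiv:2409.12222.

\bibitem{FHM} C.~Ferko, J.~Halverson and A.~Mutchler, \emph{Universality of neural network field theory}, arXiv:2601.14453.

\bibitem{FerkoMutchler} C.~Ferko and A.~Mutchler, \emph{Neural network field theory at finite width}, arXiv:2608.21588.

\bibitem{Harvey} T.~R.~Harvey, \emph{What neural network field theory can and cannot realise on a computer}, arXiv:2608.21523.

\bibitem{Witten} E.~Witten, \emph{Non-Abelian bosonization in two dimensions}, Commun. Math. Phys. \textbf{92} (1984) 455.

\bibitem{Salcedo} L.~L.~Salcedo, \emph{Representation of complex probabilities}, J. Math. Phys. \textbf{38} (1997) 1710.

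\bibitem{Weingarten} D.~Weingarten, \emph{Complex probabilities on $\mathbb R^N$ as real probabilities on $\mathbb C^N$ and an application to path integrals}, Phys. Rev. Lett. \textbf{89} (2002) 240201.

\bibitem{CRS} P.~Capuozzo, B.~Robinson and B.~Suzzoni, \emph{Learning from duality in neural network field theories}, arXiv:2611.21503.

\bibitem{GKR} C.~Guillarmou, A.~Kupiainen and R.~Rhodes, \emph{Probabilistic construction of the $\mathbb H^3$-Wess--Zumino--Witten conformal field theory and correspondence with Liouville theory}, arXiv:2502.16341.

\bibitem{Baverez} G.~Baverez, \emph{Unitarising measures for Kac--Moody algebras}, arXiv:2602.06094.

\bibitem{Affleck} I.~Affleck, \emph{Critical behavior of two-dimensional systems with continuous symmetries}, Phys. Rev. Lett. \textbf{55} (1985) 1355.

\bibitem{Hastings} M.~B.~Hastings, \emph{How quantum are non-negative wavefunctions?}, J. Math. Phys. \textbf{57} (2016) 015210.

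\bibitem{GSR} O.~Golan, A.~Smith and Z.~Ringel, \emph{Intrinsic sign problem in fermionic and bosonic chiral topological matter}, arXiv:2005.05566.

\bibitem{OpenAI} OpenAI, \emph{Exponential decay in two-dimensional classical $O(n)$ models}, preprint (2026), github.com/openai/math.

\bibitem{DHY} J.~Ding, F.~Huang and P.~Yang, \emph{Exponential decay for the two-dimensional Heisenberg model}, arXiv:2611.04908.

\bibitem{Dobrev} V.~K.~Dobrev, G.~Mack, V.~B.~Petkova, S.~G.~Petrova and I.~T.~Todorov, \emph{Harmonic Analysis on the $n$-Dimensional Lorentz Group and Its Application to Conformal Quantum Field Theory}, Lecture Notes in Physics \textbf{63}, Springer (1977).

\bibitem{KMP} P.~Kravchuk, D.~Maz\'a\v c and S.~Pal, \emph{Automorphic spectra and the conformal bootstrap}, arXiv:2111.12716.

\bibitem{BMP} J.~Bonifacio, D.~Maz\'a\v c and S.~Pal, \emph{Spectral bounds on hyperbolic 3-manifolds: associativity and the trace formula}, arXiv:2308.11174.

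\bibitem{FZ} I.~B.~Frenkel and Y.~Zhu, \emph{Vertex operator algebras associated to representations of affine and Virasoro algebras}, Duke Math. J. \textbf{66} (1992) 123.

\bibitem{DMS} P.~Di~Francesco, P.~Mathieu and D.~S\'en\'echal, \emph{Conformal Field Theory}, Springer (1997).

\bibitem{PRER} D.~Pappadopulo, S.~Rychkov, J.~Espin and R.~Rattazzi, \emph{OPE convergence in conformal field theory}, arXiv:1208.6449.

\bibitem{FS} J.~M.~Figueroa-O'Farrill and S.~Stanciu, \emph{Nonsemisimple Sugawara constructions}, Phys. Lett. B \textbf{327} (1994) 40.

\bibitem{AffleckHaldane} I.~Affleck and F.~D.~M.~Haldane, \emph{Critical theory of quantum spin chains}, Phys. Rev. B \textbf{36} (1987) 5291.

\bibitem{JSW} J.~Junnila, E.~Saksman and C.~Webb, \emph{Imaginary multiplicative chaos: moments, regularity and connections to the Ising model}, Ann. Appl. Probab. \textbf{30} (2020) 2099.

\bibitem{Knapp} A.~W.~Knapp, \emph{Representation Theory of Semisimple Groups}, Princeton University Press (1986).

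\bibitem{Penney} R.~Penney, \emph{Abstract Plancherel theorems and a Frobenius reciprocity theorem}, J. Funct. Anal. \textbf{18} (1975) 177.

\bibitem{BGSS} D.~Bachman, M.~Goerner, S.~Schleimer and H.~Segerman, \emph{Cohomology fractals, Cannon--Thurston maps, and the geodesic flow}, arXiv:2010.05840.

\bibitem{BW} M.~Boileau and S.~Wang, \emph{Non-zero degree maps and surface bundles over $S^1$}, J. Differential Geom. \textbf{43} (1996) 789.

\bibitem{OS} T.~Oshima and J.~Sekiguchi, \emph{Eigenspaces of invariant differential operators on an affine symmetric space}, Invent. Math. \textbf{57} (1980) 1.

\end{thebibliography}

\end{document}
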